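# How Many Levels Does Loss Normalization Save in Consistency Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Huber losses normalize each correction in consistency training. This biases the stationary state, yet often gives better samples than squared error. We compare the losses after optimizing the training *design*: the noise process, the pairing of student and teacher inputs, and nonnegative outer weights. A design is fixed independently of the data law and the model, and each loss term uses one data point and one detached teacher evaluation. We count the levels needed for the population stationary state of an unrestricted model to reach Wasserstein-1 error $\varepsilon$ for every law on the unit ball of $\mathbb R^d$. For squared error, and for every fixed positive floor (smoothing constant), the answer in fixed dimension is $\Theta(\varepsilon^{-2})$. At zero floor, $O(\log d+\log\log(1/\varepsilon))$ levels suffice. That design uses sample-dependent weights and an exponentially long noise vector. A second zero-floor design needs neither. It uses Gaussian-noised data, auxiliary noise inputs and $O(d\log^3(d/\varepsilon))$ levels, and it tolerates small floors and training errors. It rests on a pairing under which the normalized target has exactly the law of the teacher's prediction.

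## 1 Introduction

Suppose that a student, given its input, faces one of two teacher predictions, with probabilities 70% and 30%. Squared error returns their average, which the teacher never predicts. The unsquared norm always returns the first. Now give the student an extra uniform input, and pair it with the teacher so that the first prediction holds the majority on exactly 70% of its values. Squared error still blends the two predictions. The norm now reproduces their distribution exactly.

Consistency training repeats such a regression across noise levels (Song et al., 2023), usually with a pseudo-Huber (PH) loss or another normalization (Song and Dhariwal, 2024; Geng et al., 2025a; Lu and Song, 2025). Anonymous (2027) shows that normalization can destroy the stationarity of the intended flow map. In that paper's main image experiment, however, zero-floor normalization beats squared error. The paper leaves open whether there is any general preference between them.

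We establish a preference in a minimax sense, for population training of unrestricted models on bounded data. Each loss may use its best noise process, pairing and outer weights, chosen without knowledge of the data law or the model (Section 3). A smooth loss responds gradually to a change in the data, so it must leave samples between modes. Under every design, this forces order $\varepsilon^{-2}$ levels in the worst case. The zero-floor loss can switch between modes at once, and in fixed dimension it needs doubly exponentially fewer levels (Section 4).

The design behind that bound is not practical. We therefore also develop the opening example into an unweighted pairing that preserves the teacher's law exactly (Section 5). With auxiliary noise inputs, it gives polylogarithmic dependence on accuracy for Gaussian-noised data (Section 6).

## 2 Related work

Anonymous (2027) characterizes stationarity at all positive floors for a fixed law of corrections. Heilmann and Ochs (2026) identify the target of unsquared flow matching as a geometric median and prove robustness in specific contamination models, while giving up the guarantee of reproducing the data. Both take the interpolation as given. We optimize over it, and require the correct output law without prescribing a map.

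**Relation to convergence analyses.** Li et al. (2025) bound the number of squared-loss levels polynomially in $d$ and $1/\varepsilon$ under a Lipschitz assumption on the flow. Our upper bounds need only bounded support. We know of no earlier lower bound covering all noise processes and pairings, or of an earlier separation between losses in the number of levels. Regression is known to contract covariance (see Liu et al., 2026, Proposition 5), and Proposition 2 gives the sharp unavoidable amount. Distribution-level objectives (Dou et al., 2024; Zhou et al., 2025) and learned couplings (Silvestri et al., 2025) lie outside our class.

**Sources of the techniques.** The majority property of the geometric median is classical (Witzgall, 1964). Quantile regression at a random level produces a sampler (Koenker and Bassett, 1978; Ostrovski et al., 2018). Draxler et al. (2025) give a sampler's uniform variables to a network as inputs, pairing them with data through a model. Chen et al. (2026) obtain polylogarithmic diffusion sampling by rejection, given score estimates. Our zero-floor construction uses an exponential race (see Li and El Gamal, 2018) and isolation by random thinning (Valiant and Vazirani, 1986). The last step of our lower bound resembles the coin-problem argument of Impagliazzo et al. (2022). The cosine product in Proposition 2 is familiar from repeated quantum measurements (Aharonov and Vardi, 1980).

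## 3 Training designs and their stationary states

Let $Y\sim P$ lie in the closed unit ball $\mathbb B\subset\mathbb R^d$. Write
$$H_c(r)=\sqrt{\|r\|^2+c^2}-c\quad(0\le c<\infty),\qquad H_\infty(r)=\tfrac12\|r\|^2 .$$
We call $c$ the floor. Throughout, $C$ denotes a universal constant and $W_1$ the Wasserstein-1 distance.

An *$N$-level design* is a probability kernel that, given $Y=y$, draws inputs $X_0,\dots,X_{N-1}$ in standard Borel spaces and weights $w_0,\dots,w_{N-1}\in[0,1]$. The law of the initial noise $X_0$ must not depend on $y$. We put $X_N=Y$, and call the design *unweighted* if every $w_k=1$. The usual interpolation $X_k=t_kY+(1-t_k)Z$ with $t_0=0$ is one example.

A *model* is a sequence of measurable $\mathbb B$-valued maps $f_0,\dots,f_N$ with $f_N(y)=y$. It generates in one evaluation, and $Q$ denotes the law of $f_0(X_0)$. At level $k$, the detached teacher is $f_{k+1}$, and the loss and its excess are
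$$\mathcal L_k(g)=\mathbb E\big[w_kH_c\big(g(X_k)-f_{k+1}(X_{k+1})\big)\big],\qquad \eta_k=\mathcal L_k(f_k)-\inf_g\mathcal L_k(g).\tag{1}$$

**Stationary states.** A model is *stationary* if every $\eta_k=0$, so that $f_k(X_k)$ almost surely minimizes the conditional loss given $X_k$. By convexity, this means that the conditional semi-gradient vanishes or, at $c=0$, that the subdifferential contains zero. Where the conditional weight is zero nothing is trained, and we require a stationary model to output the origin.

Conditional minimizers lie in the closed convex hull of the teacher's values, since projecting an outside point onto that hull reduces every distance. They are unique for $c>0$. Stationary models exist by backward induction. Multiplying $w_k$ by a positive function of $X_k$ does not change them, so reciprocal-gap weights are covered. The anchored targets of Anonymous (2027, Proposition 1) only rescale $c$.

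The two extreme floors behave differently at a single level.

**Lemma 1** (Majority rule)**.** *If a bounded random vector $V$ equals $v$ with probability at least $\sigma\ge1/2$, then for every $z$,*
$$\mathbb E\|z-V\|-\mathbb E\|v-V\|\ge(2\sigma-1)\|z-v\| .$$

*Proof.* The difference inside the expectation equals $\|z-v\|$ when $V=v$, and is always at least $-\|z-v\|$. □

Squared error instead projects, and the variance lost by projection accumulates.

**Proposition 2** (Unavoidable shrinkage)**.** *For every unweighted $N$-level design and every data law, the stationary squared-loss model satisfies*
$$\operatorname{Cov}(Q)\preceq\cos^{2N}\!\Big(\frac{\pi}{2N}\Big)\operatorname{Cov}(P).$$
*The bound also holds for square-integrable data and $\mathbb R^d$-valued models, where it is attained.*

*Proof.* Fix $u$ and put $h_k=\langle u,f_k(X_k)-\mathbb EY\rangle$, so that $h_k=\mathbb E[h_{k+1}\mid X_k]$. We may assume $h_0\ne0$. Then $\|h_k\|_{L^2}=\|h_{k+1}\|_{L^2}\cos\vartheta_k$, where $\vartheta_k\in[0,\pi/2)$ is the angle between these two variables.

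Since $X_0$ is independent of $Y$, $h_0$ is orthogonal to $h_N$. The triangle inequality for angles gives $\sum_k\vartheta_k\ge\pi/2$. As $\log\cos$ is concave and decreasing, $\prod_k\cos\vartheta_k\le\cos^N(\pi/2N)$.

Equality holds for independent standard Gaussians $Y,Z$ and $X_k=\sin(k\pi/2N)Y+\cos(k\pi/2N)Z$. □

## 4 The number of levels across all floors

Let $N_c(d,\varepsilon)$ be the least $N$ for which some $N$-level design has the following property: for every law $P$ on $\mathbb B$, every stationary model at floor $c$ satisfies $W_1(Q,P)\le\varepsilon$.

**Theorem 3** (Separation of zero and positive floors)**.** *Let $d\ge1$ and $0<\varepsilon\le1/2$.*

1. *For every $c\in(0,\infty]$,*
$$\Big(\frac{\min(c,1)}{34\,\varepsilon}\Big)^2\le N_c(d,\varepsilon)\le\frac{Cd^4}{\varepsilon^2}.$$
*The lower bound already holds for data supported on two points.*
2. *At zero floor,*
$$N_0(d,\varepsilon)\le C\big(\log d+\log\log(4/\varepsilon)\big).$$

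We prove the three bounds in Appendices A.1–A.3.

**Why a positive floor is slow.** Place the data on two points closer together than the floor, and vary their weights. A constant fraction of initial noises must then move their output from one point to the other. We show that each output moves at speed at most $\sqrt N/2$, measured in units of the separation per unit of log-odds. It therefore stays between the points for a range of weights of order $N^{-1/2}$. The speed limit holds whatever the inputs, pairing and outer weights are.

**Other smooth losses.** The same proof gives an $\Omega(\varepsilon^{-2})$ bound for the conditional minimizers of any loss $h(\|r\|)$ with $h$ even, strictly increasing on $[0,\infty)$, $C^3$ near zero and $h''(0)>0$. This includes the Huber loss and the logarithmic loss behind the adaptive weights of Geng et al. (2025b).

**Why zero floor is fast.** By Lemma 1, a prediction held by a majority passes to the student unchanged. Our design runs an exponential race over $M$ small cells. The winner typically holds at least an order $1/\log M$ fraction of the total score, and each majority step raises that fraction by a constant factor.

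## 5 A pairing under which normalization preserves the law

We now remove the outer weights. A *binary observation process* starts at a fixed state $S_0$. At step $k<n$, it draws an independent proposal $\xi_k$, draws a bit $A_k$ with success probability $\alpha_k=\alpha(Y,S_k,\xi_k)\in[1/4,3/4]$, and sets $S_{k+1}=T(S_k,\xi_k,A_k)$. The measurable maps $\alpha,T$ do not depend on $P$.

We want the majority value of $A_k$ to be a sample of $A_k$. For $|u|\le1/2$, define
$$b(\alpha,u)=\tfrac12+\big(\tfrac32-2|u|\big)\big(\alpha-\tfrac12+u\big).\tag{2}$$

**Lemma 4** (Balanced pairing)**.** *Let $\alpha\in[1/4,3/4]$ and $U\sim\mathrm{Unif}[-1/2,1/2]$. Then $b(\alpha,U)\in[0,1]$ and*
$$\mathbb E\,b(\alpha,U)=\alpha,\qquad \Pr\{b(\alpha,U)>\tfrac12\}=\alpha,\qquad \Pr\{|2b(\alpha,U)-1|\le s\}\le2s .$$

*Proof.* We have $|b-\frac12|\le2(\frac34-|u|)(\frac14+|u|)\le\frac12$. The factor $\frac32-2|u|$ is even and has mean one, which gives the first identity. It is at least $\frac12$, so $2b-1$ has the sign of $\alpha-\frac12+u$ and at least its magnitude. This gives the other two claims. □

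The *balanced design* of the process is unweighted and has $N=n+1$ levels. Draw seeds $\omega_k=(\xi_k,U_k)$, with all components independent of each other and of $Y$. Draw $A_k$ with probability $b(\alpha_k,U_k)$, using fresh randomness, and set
$$X_k=(S_k,\omega_k,\dots,\omega_{n-1}),\qquad 0\le k\le n .$$
By Lemma 4, the joint law of $(Y,S_0,\dots,S_n)$ is unchanged. Only the pairing of the student's seed with the teacher's state has been altered.

**Theorem 5** (Exact and stable transfer)**.** *In a balanced design at zero floor, every stationary model gives $f_0(X_0),\dots,f_n(X_n)$ the same law. More generally, for $0\le c\le1$, every model, and every measurable $\mathbb B$-valued estimator $\hat y$,*
$$W_1(Q,P)\le\mathbb E\|\hat y(S_n)-Y\|+2Nc\log(e/c)+4\sum_{k<N}\sqrt{\eta_k},\tag{3}$$
*where the middle term is zero at $c=0$.*

*Proof.* Fix $k<n$ and let $q=\mathbb E[\alpha_k\mid S_k,\xi_k]$. The variable $U_k$ and the later seeds are independent of $(Y,S_k,\xi_k)$. Since $b$ is affine in $\alpha$,
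$$\Pr(A_k=1\mid X_k)=b(q,U_k).$$
Let $A^*=\mathbf 1\{b(q,U_k)>1/2\}$ be the majority bit, and let $X^*$ be the teacher input obtained by using $A^*$ in place of $A_k$. It is a function of $X_k$. Given $S_k$, $\xi_k$ and the later seeds, both $A_k$ and $A^*$ are Bernoulli$(q)$ by Lemma 4. Hence $X^*$ has the law of $X_{k+1}$.

Put $D=\|f_k(X_k)-f_{k+1}(X^*)\|\le2$ and $m=|2b(q,U_k)-1|$. Let $\chi$ be the positive part of the conditional loss at $f_k(X_k)$ minus that at $f_{k+1}(X^*)$. Comparing $f_k$ with the map that picks the better of these two outputs gives $\mathbb E\chi\le\eta_k$. Since $\|r\|-c\le H_c(r)\le\|r\|$, Lemma 1 gives $mD\le\chi+c$. From $\Pr(m\le s)\le2s$ we obtain
$$\mathbb E\min(2,\chi/m)\le\inf_{s>0}\Big(4s+\frac{\eta_k}s\Big)=4\sqrt{\eta_k},$$
$$\mathbb E\min(2,c/m)\le\int_0^2\min(1,2c/t)\,dt=2c\log(e/c).$$
Their sum bounds $\mathbb ED$, and hence the $W_1$ distance between the laws of $f_k(X_k)$ and $f_{k+1}(X_{k+1})$. It vanishes when $c=\eta_k=0$.

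At the last level, $\mathbb E\|f_n(X_n)-Y\|\le\mathbb E\|\hat y(S_n)-Y\|+c+\eta_n$, with $\eta_n\le2$. Summing over levels proves (3). □

The design never uses $q$, the only quantity in this argument that requires knowledge of $P$. The stationary map is generally different from the probability-flow map, so there is no conflict with the counterexample of Anonymous (2027).

## 6 Gaussian inputs without outer weights

A small Gaussian denoising step can be realized by proposing a noise increment and accepting or rejecting it. This is a binary observation, up to a rare event on which the likelihood ratio is far from one.

**Theorem 6** (High accuracy with Gaussian inputs)**.** *For $d\ge1$ and $0<\varepsilon\le1/2$, there is an unweighted design with $N\le Cd\log^3(d/\varepsilon)$ levels and the following properties.*

1. *For $k<N$, the input has the form $X_k=\big(t,\ tY+\sqrt{t(1-t)}\,Z,\ \omega\big)$. Here $Y$, the random time $t$, the noise $Z\sim N(0,I_d)$ and the auxiliary noise $\omega$ are independent, and $\omega$ has at most $N(d+1)$ coordinates.*
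2. *For every $P$ on $\mathbb B$, every $c\in[0,1]$ and every model,*
$$W_1(Q,P)\le\varepsilon+2Nc\log(e/c)+4\sum_{k<N}\sqrt{\eta_k}.$$

The proof is in Appendix A.4. Together with Theorem 3, it locates the floor at which the advantage disappears.

**Corollary 7** (The floor must shrink with the error)**.** *Fix $d$ and let $c=c(\varepsilon)$ as $\varepsilon\to0$. If $c\le\varepsilon/\log^5(1/\varepsilon)$, then $N_c(d,\varepsilon)=O(\log^3(1/\varepsilon))$. If $N_c(d,\varepsilon)$ is polylogarithmic in $1/\varepsilon$, then $c\le\varepsilon\,\mathrm{polylog}(1/\varepsilon)$.*

*Proof.* Apply Theorem 6 at accuracy $\varepsilon/2$. Its floor term is then $o(\varepsilon)$. Conversely, Theorem 3 gives $\min(c,1)\le34\varepsilon\sqrt{N_c}$. □

Table 1: Levels needed for worst-case $W_1$ error $\varepsilon$ on the unit ball, at population stationarity.

| Loss | Designs | Levels |
|---|---|---|
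| Squared error or fixed positive floor | All designs of Section 3 | $\Theta(\varepsilon^{-2})$ for fixed $d$ |
| Zero floor | Unweighted, Gaussian inputs with auxiliary noise | $O(d\log^3(d/\varepsilon))$ |
| Zero floor | All designs of Section 3 | $O(\log d+\log\log(1/\varepsilon))$ |

## 7 Scope and limitations

Our results count levels at the population loss. They do not bound network size, sample size or optimization time, although Theorem 6 accepts any excess losses achieved in training. The zero-floor maps are generally discontinuous. The design in Theorem 3(2) has exponentially many noise coordinates and highly uneven weights.

The lower bound concerns the update (1). It excludes distillation, model-dependent or minibatch pairings, and targets that use derivatives or combine several teacher evaluations. We have not determined the optimal dependence on $c$ and $d$ in Theorem 3(1), or proved a matching lower bound at zero floor. We also do not show that this mechanism causes the image-quality gains observed with the standard pairing.

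## Reproducibility statement

All results are theoretical. Their proofs appear in Sections 3, 5 and 6 and in Appendix A.

## A Proofs

### A.1 The lower bound at positive floors

Fix an $N$-level design and put $\Delta=\min(c,1)/2$. Let $P_\theta$ be the law of $Y=I\Delta e_1$, where $I$ is Bernoulli with mean $p(\theta)=e^\theta/(1+e^\theta)$. Let $Q_\theta$ be the law generated by the stationary model.

**Reduction to a scalar recursion.** Under $\theta=0$, choose regular conditional measures
$$\mu_k^x(\cdot)=\mathbb E\big[w_k\mathbf 1\{(I,X_{k+1})\in\cdot\}\mid X_k=x\big].$$
The design does not depend on $\theta$, so the joint law at $\theta$ has density proportional to $e^{\theta I}$ with respect to the joint law at zero. Minimizers stay on the segment between the two data points. The stationary model is therefore $f_k=\Delta F_k(\cdot,\theta)e_1$, where $F_N(y,\theta)=\mathbf 1\{y\ne0\}$ and $F_k(x,\theta)\in[0,1]$ is the unique solution of
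$$\int e^{\theta I}\psi(r)\,d\mu_k^x=0,\qquad r=F_{k+1}(X_{k+1},\theta)-F_k(x,\theta).\tag{4}$$
Here $\psi(r)=r/\sqrt{1+\kappa r^2}$ with $\kappa=\Delta^2/c^2\le1/4$, and $\kappa=0$ for squared error. If $\mu_k^x=0$, then $F_k(x,\cdot)=0$.

Put $\rho=\psi/\psi'$, so that $\rho(r)=r+\kappa r^3$. We use only the following properties of the $C^1$ function $\psi$:
$$\psi'(r)>0,\qquad |\rho(r)-r|\le r^2/4\qquad(|r|\le1).\tag{5}$$
For the other losses in Section 4, $\psi(r)=h'(\Delta r)$ has $\rho(r)=r+O(\Delta r^2)$. Thus (5) holds for a sufficiently small $\Delta$ depending on $h$.

**A speed limit.** Write $G(u)=u(1-u)$, and use a dot for $\partial_\theta$. We claim that $F_k$ is $C^1$ in $\theta$ and that, for every $\beta>0$,
$$|\dot F_k|\le\beta G(F_k)+\frac{N-k}{4\beta}.\tag{6}$$
This is clear at $k=N$ and wherever $\mu_k^x=0$. Otherwise, assume it at $k+1$. Dominated convergence and the implicit function theorem then allow us to differentiate (4).

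Let $\tilde{\mathbb E}$ denote expectation under the probability measure proportional to $e^{\theta I}\psi'(r)\,d\mu_k^x$. Equation (4) and its derivative give
$$\tilde{\mathbb E}\rho(r)=0,\qquad \dot F_k=\tilde{\mathbb E}\big[\dot F_{k+1}+(I-\tfrac12)\rho(r)\big].$$
By (5), $|\tilde{\mathbb E}r|\le\frac14\tilde{\mathbb E}r^2$ and $|\rho(r)|\le\frac54|r|$. Consequently,
$$\tilde{\mathbb E}G(F_{k+1})=G(F_k)+(1-2F_k)\tilde{\mathbb E}r-\tilde{\mathbb E}r^2\le G(F_k)-\tfrac34\tilde{\mathbb E}r^2 .$$
The induction hypothesis now yields
$$|\dot F_k|\le\beta G(F_k)+\frac{N-k-1}{4\beta}+\tilde{\mathbb E}\big[\tfrac58|r|-\tfrac34\beta r^2\big].$$
The last integrand is at most $25/(192\beta)<1/(4\beta)$, which proves (6). Taking $\beta=\sqrt N$ gives $|\dot F_0|\le\sqrt N/2$.

**Crossing between the modes.** Let $\mathcal E=\sup_{|\theta|\le\log3}W_1(Q_\theta,P_\theta)/\Delta$. On $[0,1]$, define $\ell(u)=\min(u,1-u)$ and $\varphi(u)=4\int_0^u\ell$. The function $\ell$ is 1-Lipschitz and vanishes at both endpoints. The function $\varphi$ is 2-Lipschitz, with $\varphi(0)=0$ and $\varphi(1)=1$.

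Put $\Phi(\theta)=\mathbb E\varphi(F_0(X_0,\theta))$. For $|\theta|\le\log3$,
$$\mathbb E\ell(F_0)\le\mathcal E,\qquad |\Phi(\theta)-p(\theta)|\le2\mathcal E.$$
The law of $X_0$ does not depend on $\theta$, so $|\Phi'|\le4\mathbb E[\ell(F_0)|\dot F_0|]\le2\mathcal E\sqrt N$. Over this interval $p$ rises from $1/4$ to $3/4$. Hence
$$\tfrac12-4\mathcal E\le4(\log3)\,\mathcal E\sqrt N,$$
and $\mathcal E>1/(17\sqrt N)$. Some $P_\theta$ therefore has error greater than $\min(c,1)/(34\sqrt N)$. □

### A.2 The upper bound at positive floors

**Choice steps.** In this subsection and the next, $X_0,\dots,X_{N-1}$ are independent of $Y$. Each input consists of the initial noise and a finite-valued memory. A step draws a choice $i$ from a finite law $\nu$, updates the memory, and has weight $w(Y,X_k,i)$. In the conditional loss, the successor reached by $i$ has a *share* proportional to $\nu(i)\,\mathbb E_{Y\sim P}w(Y,X_k,i)$. Dividing by a function of the initial noise puts all weights below in $[0,1]$ without changing the shares.

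At level $N-1$, the memory holds only a cell $\mathcal C$, and the weight is $\mathbf 1\{Y\in\mathcal C\}$. If $P(\mathcal C)>0$, the output lies in the closed convex hull of $\mathcal C$. For almost every initial noise, a stationary model minimizes the conditional loss at every reachable memory. We argue at such a value of the noise.

**The design.** Starting from $[-1,1]^d$, perform sweeps $l=0,\dots,J-1$. Each sweep bisects the current cell along the $d$ coordinates in turn. The initial noise contains one independent $U\sim\mathrm{Unif}[0,1]$ for each bisection.

In sweep $l$, the split $\mathcal C=\mathcal C_0\cup\mathcal C_1$ is decided by $v=\lceil V2^{-l}\rceil$ votes, one per level. A vote is a fair bit. It has weight $U\mathbf 1\{Y\in\mathcal C_1\}$ if it equals one, and $(1-U)\mathbf 1\{Y\in\mathcal C_0\}$ otherwise. The memory holds the cell and the tally. After the last vote, it keeps only the half with more votes, with ties going to $\mathcal C_0$.

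**One bisection.** Suppose $P(\mathcal C)>0$ and let $q=P(\mathcal C_1\mid\mathcal C)$. The shares are in the ratio $qU:(1-q)(1-U)$. Thus $\mathcal C_1$ is favored exactly when $U>1-q$, which has probability $q$. The favored share $\sigma$ satisfies $2\sigma-1\ge|q+U-1|$.

By backward induction, the model's value at a newly entered cell of positive mass lies in the closure of that cell. If $q\in\{0,1\}$, or if the values at the two halves coincide, the value at $\mathcal C$ equals the value at the favored half. Otherwise, all values during the vote lie on the segment between those at the two halves. Parametrize it by $[0,1]$, with the favored half at one. Let $\phi_i(j)$ be the value after $i$ votes, of which $j$ are favorable.

The function $\phi_v$ is nondecreasing, and $\phi_i(j)$ lies between $\phi_{i+1}(j)$ and $\phi_{i+1}(j+1)$. So every $\phi_i$ is nondecreasing. Let $\psi$ be the derivative of the loss along the segment. Since $\psi(r)/r$ is nonincreasing for $r>0$, we have $\sigma\psi((1-\sigma)r)\ge(1-\sigma)\psi(\sigma r)$. The minimizer is therefore at least the weighted mean:
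$$\phi_i(j)\ge(1-\sigma)\phi_{i+1}(j)+\sigma\phi_{i+1}(j+1).$$
Iteration and Hoeffding's inequality give
$$1-\phi_0(0)\le\Pr\{\mathrm{Bin}(v,\sigma)\le v/2\}\le e^{-v(q+U-1)^2/2}.$$
The mean of the right side over $U$ is at most $\sqrt{2\pi/v}$.

**Total error.** Following the favored halves selects each final cell with its probability under $P$. Cells in sweep $l$ have diameter at most $2^{1-l}\sqrt d$. Summing the errors along this path gives
$$W_1(Q,P)\le2^{1-J}\sqrt d+\sum_{l<J}d\,2^{1-l}\sqrt d\,\sqrt{2\pi2^l/V}\le2^{1-J}\sqrt d+\frac{18d^{3/2}}{\sqrt V}.$$
Take $J=\lceil\log_2(4\sqrt d/\varepsilon)\rceil$ and $V=36^2d^3/\varepsilon^2$. The error is at most $\varepsilon$, and $N\le d(2V+J)+1\le Cd^4/\varepsilon^2$. □

### A.3 The upper bound at zero floor

Partition $\mathbb B$ into $M\le(9/\varepsilon)^d$ Borel cells $\mathcal C_j$ of diameter at most $\varepsilon/2$, and write $p_j=P(\mathcal C_j)$. The initial noise consists of independent standard exponentials $E_1,\dots,E_M$. Define the scores $r_j=p_j/E_j$. The index $j^*$ of the largest score $r^*$ is almost surely unique and has law $p$. Put $\Gamma_0=\log(8/\varepsilon)$ and $\zeta=1/(2\Gamma_0)$.

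**The design.** We use the following choice steps, none of which refers to $p$.

1. *Thinning ($K$ levels, unit weights).* Start with $\mathcal A=\{1,\dots,M\}$. At each level, retain each element independently with probability $3/4$.
2. *Bucketing (one level, unit weight).* Assign the survivors independently and uniformly to 200 buckets. Make index 1 the champion.
3. *Selection (two levels for each bucket $\mathcal B$ in turn).* First draw a nominee $j$ uniformly from $\{1,\dots,M\}$, with weight $\zeta/M+\mathbf 1\{j\in\mathcal B,\,Y\in\mathcal C_j\}/E_j$. Then toss a fair coin between the nominee and the champion. The chosen index $j$ becomes champion, with weight $1+\mathbf 1\{Y\in\mathcal C_j\}/E_j$.
4. *Output (one level).* The memory holds only the champion's cell, as in Appendix A.2.

Thus $N=K+402$. Let $y^*$ be the model's value at the last input when the champion is $j^*$. It lies in the closed convex hull of $\mathcal C_{j^*}$. Call an input *good* if the model outputs $y^*$ there. Every step before the last has positive total weight. By Lemma 1, an input is therefore good whenever its good successors have total share above $1/2$.

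**Propagation of the winner.** Assume $r^*\ge2\zeta$, and work backward through the levels.

A comparison has shares proportional to $1+r_j$, so $j^*$ wins any comparison in which it appears. Nominations leave the champion unchanged. Hence every input whose champion or current nominee is $j^*$ is good.

Suppose next that $j^*$ lies in an unprocessed bucket whose other members have total score less than $r^*/2$. Every choice at an earlier bucket preserves this condition. At its own bucket, the nomination of $j^*$ has share greater than $r^*/(r^*+r^*/2+\zeta)\ge1/2$. Such an input is therefore good.

Write $R(\mathcal A)=\sum_{j\in\mathcal A\setminus\{j^*\}}r_j$. We claim that, with $i$ thinning steps remaining, an input is good if
$$j^*\in\mathcal A,\qquad R(\mathcal A)\le B_i:=48\,(8/7)^i\,r^*.\tag{7}$$
For $i=0$, the other members of the bucket of $j^*$ have expected total score at most $0.24r^*$. By Markov's inequality, their total is below $r^*/2$ with probability at least $0.52$.

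For $i>0$, the thinned sum $R'$ has mean at most $3B_i/4$ and variance at most $3r^*B_i/16$. Since $B_{i-1}=7B_i/8$, Chebyshev's inequality gives
$$\Pr(R'>B_{i-1})\le12r^*/B_i\le1/4 .$$
Independently, $j^*$ survives with probability $3/4$. Good successors thus have share at least $9/16$, which proves the claim.

**The initial condition.** The variable $\Gamma=1/r^*$ is standard exponential. With probability $1-e^{-\Gamma_0}$, we have $\Gamma\le\Gamma_0$, which is the assumption $r^*\ge2\zeta$.

Condition on $j^*$ and such a value of $\Gamma$. By memorylessness, $E_j=p_j\Gamma+E_j'$ for $j\ne j^*$, with independent standard exponentials $E'_j$. The ratios $r_j/r^*=p_j\Gamma/(p_j\Gamma+E'_j)$ are independent and lie in $[0,1]$. Splitting the integral at one shows that
$$\mathbb E\frac a{a+E_j'}\le a+a\log(1+1/a)\qquad(a>0).$$
The right side increases with $a$. Since $\Gamma_0\ge1$, Jensen's inequality bounds the mean of the sum of the ratios by
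$$\mu=\Gamma_0\big(1+\log(1+M)\big).$$
The exponential moment of this sum is at most $e^{(e-1)\mu}$. The sum therefore exceeds $3\mu$ with probability at most $e^{-\mu}\le e^{-\Gamma_0}$.

Take $K=\lceil\log_{8/7}(3\mu)\rceil\le C(\log d+\log\log(4/\varepsilon))$. Then $f_0(X_0)=y^*$ with probability at least $1-2e^{-\Gamma_0}=1-\varepsilon/4$. A draw from $P(\cdot\mid\mathcal C_{j^*})$ has marginal law $P$ and is within $\varepsilon/2$ of $y^*$. Hence $W_1(Q,P)\le\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. □

### A.4 Gaussian inputs

For an integer $L\ge1$, set
$$\gamma=\frac1{216L(d+L)},\qquad n=\frac{4L}\gamma,\qquad N=n+1 .$$
States are pairs $S=(t,x)$, starting at $(0,0)$. At a given state, put
$$t^+=t+\gamma(1-t),\qquad s=\sqrt{\gamma(1-t^+)},\qquad g=\gamma(Y-x)/s .$$

**A lazy Brownian bridge.** Given $Y$, the bridge stays in place with probability $1/2$. Otherwise it moves to $(t^+,x+s\xi')$ with $\xi'\sim N(g,I_d)$. Because $(1-\gamma)t+\gamma=t^+$ and $(1-\gamma)^2t(1-t)+s^2=t^+(1-t^+)$, induction gives
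$$x=tY+\sqrt{t(1-t)}\,Z$$
at every step, with $Y,t,Z$ independent. Cauchy–Schwarz then yields
$$\|Y-x\|^2\le(1-t)(1+\|Z\|^2),\qquad \|g\|^2\le2\gamma(1+\|Z\|^2).\tag{8}$$
After $n$ steps, $\mathbb E(1-t)=(1-\gamma/2)^n\le e^{-2L}$, so $\mathbb E\|Y-x\|\le\sqrt{2d}\,e^{-L}$.

Also $\mathbb Ee^{\|Z\|^2/3}=3^{d/2}\le e^{2d/3}$, so $\|Z\|^2\le2d+3L$ with probability at least $1-e^{-L}$. On this event, (8) gives $\|g\|^2\le1/(36L)$.

**A binary approximation.** Draw $\xi\sim N(0,I_d)$ and put $\Lambda=\exp(\langle g,\xi\rangle-\|g\|^2/2)$. Let $\alpha$ be $\Lambda/2$ clipped to $[1/4,3/4]$. Move to $(t^+,x+s\xi)$ with probability $\alpha$, and stay otherwise. This is a binary observation process. Call its balanced design $\mathcal D'$.

With respect to $N(0,I_d)$, the moving parts of the bridge kernel and the binary kernel have densities $\Lambda/2$ and $\alpha$. Given $(Y,S)$, their total variation distance is therefore at most
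$$\mathbb E_\xi|\alpha-\Lambda/2|\le\tfrac12\,\mathbb E_\xi\big[|\Lambda-1|\,\mathbf 1\{|\Lambda-1|>\tfrac12\}\big].\tag{9}$$
Suppose $\|g\|^2\le1/(36L)$. Then $\mathbb E_\xi(\Lambda-1)^2=e^{\|g\|^2}-1\le1$. The event in (9) forces $|\langle g,\xi\rangle|>1/3$, which has probability at most $2e^{-2L}$. By Cauchy–Schwarz, (9) is at most $e^{-L}$. Averaged over the bridge's law of $(Y,S)$, the distance between the kernels is thus at most $2e^{-L}$.

**Restoring exact Gaussian inputs.** Define $\mathcal D$ by performing each balanced step and then correcting its outcome through a maximal coupling with the bridge kernel. The correction uses only $Y$, the current state, the outcome and fresh randomness. Under $\mathcal D$, the states follow the bridge exactly, and $(Y,S_k)$ is independent of the unused seeds. This proves the first assertion of Theorem 6.

When run with the same randomness, $\mathcal D$ and $\mathcal D'$ agree unless a correction occurs. This has probability at most $\delta=2ne^{-L}$. They share $X_0$, so a given model has the same $Q$ under both. Losses between points of $\mathbb B$ lie in $[0,2]$, so the excess losses under $\mathcal D'$ are at most $\eta_k+4\delta$.

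Apply (3) to $\mathcal D'$, with $\hat y$ the projection of $x$ onto $\mathbb B$. We obtain
$$W_1(Q,P)\le\sqrt{2d}\,e^{-L}+2\delta+8N\sqrt\delta+2Nc\log(e/c)+4\sum_{k<N}\sqrt{\eta_k}.$$
The first three terms total at most $CN^{3/2}e^{-L/2}$. This is at most $\varepsilon$ when $L$ is a sufficiently large constant multiple of $\log(d/\varepsilon)$, rounded up. Then $N=864L^2(d+L)+1\le Cd\log^3(d/\varepsilon)$. □
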